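# High-Rate Vector Quantization with Integer Codelengths

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The high-rate problem for prefix codes
3. Asymptotic upper bounds
4. Asymptotic lower bounds
5. Optimal patterns in the plane
6. The cost of integer codelengths
7. High-rate Lagrangian performance

## 1 Introduction

A variable-rate quantizer describes a random vector $X\in\mathbb R^d$ by one word of a binary prefix code. Its rate is the expected length of that word, and its distortion is the mean squared error of the reproduction. Linder (2001) considers the least distortion $\delta_R^*$ attainable at rate $R$, and shows that empirical design converges to its Lagrangian counterpart $\Delta_\lambda^*$. We ask how these two quantities behave at high rates.

A neighboring question has a classical answer. If the expected length is replaced by the entropy of the quantizer output, the least distortion is asymptotic to a constant times $2^{-2(R-h)/d}$, where $h$ is the differential entropy of $X$. For $d=1$, uniform quantizers attain this value. The replacement changes the rate by less than one bit and is usually treated as harmless. However, a fixed fraction of a bit multiplies the distortion by a fixed factor, so the classical theory determines only the order of magnitude of $\delta_R^*$.

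We show that, in every dimension, $2^{2R/d}\delta_R^*$ approaches a periodic function of $R$. In dimensions one and two we compute this function:
$$\delta_R^*\sim b_d\,2^{-2(R-h-\Pi(R))/d},\qquad b_1=\frac1{12},\quad b_2=\frac5{18\sqrt3}.$$
Here $\Pi\ge0$ has period one and is given explicitly by the distribution of $\log_2 f(X)$ modulo one, where $f$ is the source density. No source has $\Pi\equiv0$. The normalized distortion converges if and only if $\log_2 f(X)$ is uniformly distributed modulo one, so it has no limit for uniform, Gaussian, or Laplacian sources. We also show that lattice quantizers followed by Huffman coding are asymptotically suboptimal in every dimension, unless $\log_2 f(X)$ is constant modulo one.

The planar formula needs a geometric argument. Cells of two different sizes, with consecutive codelengths, can be equally efficient, and we must show that no mixture of them beats two separate honeycombs. This is true for binary codes, but false for codes whose words consist of whole bytes.

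**Notes**

The entropy-constrained formula goes back to Zador (see Zador (1982)) and to Gish and Pierce (1968). Gray, Linder, and Li (2002) proved it under the source conditions used below; see also Koch and Vazquez-Vilar (2018). Kreitmeier and Linder (2011) treat Rényi entropy constraints. Combining the entropy-constrained formula with a redundancy bound for Huffman codes, such as that of Gallager (1978), leaves a constant factor between the upper and lower bounds on $\delta_R^*$. We know of no earlier determination of its sharp asymptotics.

## 2 The high-rate problem for prefix codes

We write $\log$ for the base 2 logarithm, $|A|$ for Lebesgue measure, and $\{z\}=z-\lfloor z\rfloor$. The source $X\sim\mu$ has a density $f$, and we assume throughout that
$$\mathbb E|\log f(X)|<\infty,\qquad H(\lfloor X\rfloor)<\infty .\tag{1}$$
Here $H$ is entropy and the integer part is taken coordinatewise. The second condition holds whenever $\mathbb E\|X\|^2<\infty$. Put $h=-\mathbb E\log f(X)$.

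A *variable-rate quantizer* $q$ consists of a countable Borel partition $(S_i)$ of $\mathbb R^d$, codevectors $y_i$, and integer codelengths $\ell_i\ge0$ satisfying Kraft's inequality $\sum_i2^{-\ell_i}\le1$. Define
$$D(\mu,q)=\sum_i\int_{S_i}\|x-y_i\|^2\mu(dx),\qquad r(\mu,q)=\sum_i\ell_i\,\mu(S_i),\qquad \delta_R^*(\mu)=\inf_{q:\,r(\mu,q)\le R}D(\mu,q).$$

To describe a quantizer locally, define a *pattern* $\omega$ to be a finite Borel partition $(S_i)$ of $[0,1)^d$ together with points $y_i$ and arbitrary integers $\ell_i$. Set
$$D(\omega)=\sum_i\int_{S_i}\|x-y_i\|^2dx,\qquad r(\omega)=\sum_i\ell_i|S_i|,\qquad K(\omega)=\sum_i2^{-\ell_i}.$$
Dilation by $s$ multiplies the mean distortion by $s^2$ and the Kraft sum per unit volume by $s^{-d}$. The invariant combination is
$$P(\omega)=D(\omega)^{1-\gamma}K(\omega)^\gamma,\qquad \gamma=\frac2{d+2}.$$
Let
$$g_d(r)=\inf\Big\{\sum_j\alpha_jP(\omega_j):\ \sum_j\alpha_jr(\omega_j)\le r\Big\},$$
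where the infimum is over finite convex combinations of patterns. This function is convex and nonincreasing. Adding one to every length shows that $g_d(r+1)=2^{-\gamma}g_d(r)$.

For $0<\theta\le1$, let $\chi_\theta$ be the piecewise linear function interpolating $2^{-\theta k}$, $k\in\mathbb Z$. Let $a_d$ be the second moment of a ball of unit volume about its center. Let $b_d$ be Zador's fixed-rate constant, that is, the infimum of $N^{2/d}D$ over all $N$ and all $N$-point quantizers of the uniform distribution on the unit cube. Then $a_1=b_1=1/12$ and $b_2=5/(18\sqrt3)$.

**Lemma 1** *For all $r$,*
$$a_d^{1-\gamma}\chi_\gamma(r)\le g_d(r)\le b_d^{1-\gamma}\chi_\gamma(r).$$

PROOF. Balls minimize the second moment for a given volume, so $D(\omega)\ge a_d\sum_i|S_i|^{1/(1-\gamma)}$. The inequalities of Hölder and Jensen give
$$P(\omega)\ge a_d^{1-\gamma}\sum_i|S_i|2^{-\gamma\ell_i}\ge a_d^{1-\gamma}\chi_\gamma(r(\omega)).$$
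The lower bound follows because $\chi_\gamma$ is convex and decreasing. A pattern with $N$ cells, all of length $k$, has $P=(N^{2/d}D)^{1-\gamma}2^{-\gamma k}$. This proves the upper bound at the integers, and convexity gives it elsewhere. □

Now allow the local rate to depend on the location, and define
$$G(R)=\inf\big\{\mathbb E[f(X)^{-\gamma}g_d(r(X))]:\ r\in L^1(\mu),\ \mathbb Er(X)\le R\big\},\qquad R\in\mathbb R.\tag{2}$$
By Lemma 1, $g_d(r)$ lies between two positive multiples of $2^{-\gamma r}$. The choice $r=R-h-\log f$ therefore shows that $G$ is finite, and Jensen's inequality shows that it is positive. Also, $G$ is convex, hence continuous, and
$$G(R+1)=2^{-\gamma}G(R).\tag{3}$$
In particular, all its subgradients are negative.

**Theorem 1** (PERIODIC HIGH-RATE LAW) *For every $d\ge1$ and every source satisfying (1),*
$$\lim_{R\to\infty}\frac{\delta_R^*(\mu)}{G(R)^{1+2/d}}=1 .$$

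The proof occupies Sections 3 and 4. We first note a consequence.

**Corollary 1** *There is a continuous function $\Theta$ of period one such that*
$$R+\frac d2\log\delta_R^*(\mu)=\Theta(R)+o(1),\qquad \max\Theta-\min\Theta\le\frac{\ln2}{4(d+2)}.$$

PROOF. Take $\Theta(R)=R+\gamma^{-1}\log G(R)$. For $0\le u\le1$, convexity and (3) give
$$\Theta(R+u)-\Theta(R)\le u+\gamma^{-1}\log(1-u+u2^{-\gamma}).$$
By Hoeffding's lemma for a Bernoulli variable, the right side is at most $\gamma(\ln2)/8$. □

**Notes**

The definition of $\delta_R^*$ is that of Linder (2001, Section 6). For $b_d$ and its values in dimensions one and two, see Graf and Luschgy (2000).

## 3 Asymptotic upper bounds

We use the following averaging fact. If $u$ is bounded, measurable, and periodic with respect to a lattice, with mean $\bar u$, then
$$\lim_{s\to0}\int w(x)u(x/s)\,dx=\bar u\int w(x)\,dx\qquad\text{for all }w\in L^1(\mathbb R^d).\tag{4}$$
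This is clear for indicators of boxes and follows in general by approximation.

**Lemma 2** *For every real $\rho$, as $k\to\infty$ through the integers,*
$$\limsup_k2^{2k/d}\delta_{k+\rho}^*(\mu)\le G(\rho)^{1+2/d}.$$

PROOF. Fix $0<\epsilon<1/2$.

STEP 1: We first construct a code for an exceptional set $B$. Let $p(x)$ be the probability of the unit lattice cube containing $x$. By (1), $W(x)=d+\lceil-\log(\epsilon p(x))\rceil$ is $\mu$-integrable. Choose $0<\eta\le\epsilon/d$ such that $\mu(B)<\eta$ implies $\int_BW\,d\mu\le\epsilon$.

Divide each unit cube of positive probability into $\lceil2^{k/d}\rceil^d\le2^{k+d}$ equal subcubes, and give their centers codelength $k+W$. The Kraft sum is at most $\epsilon$. When used on a set with $\mu(B)<\eta$, this code contributes at most $\epsilon2^{-2k/d}$ to the distortion and at most $k\mu(B)+\epsilon$ to the rate.

STEP 2: We find finitely many disjoint compact sets $A_j$ of positive probability, and patterns $\omega_j$, such that $B=\mathbb R^d\setminus\bigcup_jA_j$ has $\mu(B)<\eta$ and
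$$\sum_j\mu(A_j)r(\omega_j)\le\rho+2\epsilon,\qquad \sum_ju_j\le2^{3\epsilon}G(\rho),\tag{5}$$
where $u_j=\mu(A_j)^{1-\gamma}|A_j|^\gamma P(\omega_j)$.

Take $r(\cdot)$ attaining $G(\rho)$ within a factor $2^\epsilon$. Up to a null set, partition $\{f>0\}$ into countably many sets $E$ of positive probability on which both $r$ and $\log f$ vary by at most $\epsilon$. Put $r_E=\sup_Er$, and choose a convex combination of patterns with
$$\sum_j\alpha_jr(\omega_j)\le r_E,\qquad\sum_j\alpha_jP(\omega_j)\le2^\epsilon g_d(r_E).$$
Since $\mu$ has no atoms, $E$ can be split into pieces $A_j$ of probabilities $\alpha_j\mu(E)$. They satisfy $|A_j|\le\mu(A_j)/\inf_Ef$. Their total contributions to the two sums in (5) are therefore at most $\mu(E)r_E$ and $2^{2\epsilon}\int_Ef^{-\gamma}g_d(r)\,d\mu$.

The series $\sum_E\mu(E)r_E$ converges absolutely, with sum at most $\rho+\epsilon$. We obtain (5) by keeping a large finite number of the sets $E$ and replacing their pieces by compact subsets of nearly the same probability.

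STEP 3: Cover $A_j$ by the cubes that meet it in a grid of side $s_j2^{-k/d}$. By compactness there are $(|A_j|+o(1))s_j^{-d}2^k$ such cubes. Encode the points of $A_j$ using a scaled copy of $\omega_j$ in each cube, with all lengths increased by $k$. By (4), the contributions of $A_j$ to the Kraft sum and to $2^{2k/d}D$ tend respectively to
$$|A_j|s_j^{-d}K(\omega_j)\qquad\text{and}\qquad\mu(A_j)s_j^2D(\omega_j).$$
Its contribution to the rate is $\mu(A_j)(k+r(\omega_j))+o(1)$.

Put $u=\sum_ju_j$ and choose $s_j$ so that the first limit equals $(1-2\epsilon)u_j/u$. The second then equals $u_j\big(u/(1-2\epsilon)\big)^{2/d}$. Together with Step 1, for large $k$ this gives a quantizer with Kraft sum below one and rate at most $k+\rho+4\epsilon$. Hence
$$\limsup_k2^{2k/d}\delta^*_{k+\rho+4\epsilon}(\mu)\le(1-2\epsilon)^{-2/d}\big(2^{3\epsilon}G(\rho)\big)^{1+2/d}+\epsilon .$$
Replace $\rho$ by $\rho-4\epsilon$ and let $\epsilon\to0$. □

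## 4 Asymptotic lower bounds

For the converse we attach multipliers to both the distortion and the Kraft sum. For $t>0$ and a nonnegative function $w$, define
$$\phi(t)=\min_r\,\big(r+tg_d(r)\big),\qquad\Phi_t(w)=\int_{\{w>0\}}w\,\phi(tw^{-\gamma})\,dx .$$
Every pattern satisfies $r(\omega)+tP(\omega)\ge\phi(t)$. The function $\phi$ is finite and concave, and $\phi(2^\gamma t)=\phi(t)+1$. Thus, for fixed $t$, the function $\phi(tz^{-\gamma})+\log z$ is bounded and continuous on $z>0$. In particular, $\Phi_t(f)$ is finite.

**Lemma 3** $\ \Phi_t(f)=\min_R\,(R+tG(R))$.

PROOF. The inequality $\le$ follows from (2) and the definition of $\phi$. Let $r_0(t)$ be the smallest minimizer in that definition. It is nondecreasing in $t$, and $r_0(2^\gamma t)=r_0(t)+1$. Therefore $r(x)=r_0(tf(x)^{-\gamma})$ is measurable and differs from $-\log f(x)$ by a bounded amount. For this integrable function,
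$$\Phi_t(f)=\mathbb Er(X)+t\,\mathbb E[f(X)^{-\gamma}g_d(r(X))]\ge\mathbb Er(X)+tG(\mathbb Er(X)).\qquad\square$$

**Lemma 4** *Let $\xi,\zeta>0$ and $t=\xi^{1-\gamma}\zeta^\gamma$. Every sequence of variable-rate quantizers $q_k$ satisfies*
$$\liminf_k\big[(1-\gamma)\xi\,2^{2k/d}D(\mu,q_k)+r(\mu,q_k)-k\big]+\gamma\zeta\ge\Phi_t(f).$$

PROOF. Put $A=(1-\gamma)\xi$. Using the codevectors and lengths of $q_k$, define
$$F_k(x)=\inf_i\big(A2^{2k/d}\|x-y_i\|^2+\ell_i-k\big).$$
The expression in brackets is at least $\int fF_k$. Fix $0<\epsilon<1$.

STEP 1: We show that a small part of the source cannot make a large negative contribution. Kraft's inequality gives
$$\int2^{-F_k}\le C,\qquad C=\int2^{-A\|x\|^2}dx .$$
Apply $\log z\le z$ with $z=\epsilon2^{-F_k}/(Cf)$. For $0\le w\le f$ this yields
$$\int wF_k\ge-\int w\,|\log(Cf/\epsilon)|-\epsilon .$$
By (1), there is thus an $\eta>0$ such that
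$$0\le w\le f,\quad\int w<\eta\quad\Longrightarrow\quad\int wF_k\ge-2\epsilon\ \text{ for all }k.\tag{6}$$

STEP 2: We replace $f$ by a step function. Let $f_L$ equal $f$ on $\{f\le L\}\cap[-L,L]^d$ and zero elsewhere. Choose $L\ge1$ with $\|f-f_L\|_1<\eta/2$ and $\Phi_t(f_L)>\Phi_t(f)-\epsilon$.

Divide the box $[-L,L]^d$ into at most $(3L)^d2^k$ cubes of side at most $2^{-k/d}$. Add their centers to the codebook with length $k+M$, where the integer $M$ satisfies $(3L)^d2^{-M}\le\epsilon$. The Kraft sum is now at most $1+\epsilon$. The enlarged codebook defines a function $\tilde F_k\le F_k$ which is at most $M'=M+Ad$ on the box.

Choose $f_0=\sum_j\beta_jI_{C_j}$, with finitely many disjoint closed cubes $C_j$ in the box and $0<\beta_j\le L$, such that
$$\|f_0-f_L\|_1<\min(\eta/2,\epsilon/M'),\qquad\Phi_t(f_0)>\Phi_t(f)-\epsilon .$$
This is possible because $z\phi(tz^{-\gamma})$ extends continuously to $[0,L]$, with value zero at zero. Using (6) with $w=(f-f_0)^+$, and then $\int(f_0-f)^+\le\epsilon/M'$, we get
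$$\int fF_k\ge\int\min(f,f_0)\,\tilde F_k-2\epsilon\ge\int f_0\tilde F_k-3\epsilon .\tag{7}$$

STEP 3: An index attaining $\tilde F_k(x)$ at a point of the box satisfies
$$\ell_i\le k+M',\qquad\|x-y_i\|^2\le2^{-2k/d}(k+M')/A .$$
The first bound and the bounded Kraft sum leave only finitely many indices to consider. The second shows that, for large $k$, no index is used in two different cubes $C_j$.

Partition $C_j$ according to the minimizing index, rescale it to the unit cube, and subtract $k$ from the lengths. This gives a pattern $\omega_j$, and $\sum_j2^{-k}K(\omega_j)\le1+\epsilon$. With $s=2^{k/d}|C_j|^{1/d}$,
$$\begin{aligned}\beta_j\int_{C_j}\tilde F_k+\gamma\zeta2^{-k}K(\omega_j)&=\beta_j|C_j|\Big[r(\omega_j)+(1-\gamma)\xi s^2D(\omega_j)+\gamma\frac{\zeta}{\beta_j}s^{-d}K(\omega_j)\Big]\\&\ge\beta_j|C_j|\big[r(\omega_j)+t\beta_j^{-\gamma}P(\omega_j)\big]\\&\ge\beta_j|C_j|\,\phi(t\beta_j^{-\gamma}),\end{aligned}$$
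where we used the weighted arithmetic-geometric mean inequality. Summing over $j$ and applying (7) gives
$$\int fF_k+\gamma\zeta(1+\epsilon)\ge\Phi_t(f)-4\epsilon$$
for all large $k$. Let $\epsilon\to0$. □

PROOF OF THEOREM 1. Fix $\rho$ and let $-1/t$ be a subgradient of $G$ at $\rho$. By Lemma 3, $\Phi_t(f)=\rho+tG(\rho)$. Apply Lemma 4 with $\xi=tG(\rho)^{-2/d}$ and $\zeta=tG(\rho)$ to quantizers of rate at most $k+\rho$. It gives
$$\liminf_k2^{2k/d}\delta^*_{k+\rho}(\mu)\ge G(\rho)^{1+2/d}.$$
Together with Lemma 2, this shows that the monotone functions $\rho\mapsto2^{2k/d}\delta^*_{k+\rho}(\mu)$ converge pointwise to a continuous positive limit. The convergence is therefore uniform on $[0,1]$, and (3) completes the proof. □

**Notes**

The passage from cubes to step densities and then to general densities follows the plan of Zador (1982) and Gray, Linder, and Li (2002). The function $F_k$ is the cost of the modified nearest neighbor encoder of Chou, Lookabaugh, and Gray (1989).

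## 5 Optimal patterns in the plane

The upper bound in Lemma 1 comes from using a single codelength in each region. In low dimensions nothing better is possible.

**Theorem 2** *If $d=1$ or $d=2$, then $g_d=b_d^{1-\gamma}\chi_\gamma$.*

For $d=1$ this follows from Lemma 1, since $a_1=b_1$. For $d=2$ we use Fejes Tóth's moment lemma: if $S$ is a convex polygon with $n$ sides, then for every $y\in\mathbb R^2$,
$$\int_S\|x-y\|^2dx\ge c_n|S|^2,\qquad c_n=\frac1{2n}\Big(\frac13\tan\frac\pi n+\cot\frac\pi n\Big).\tag{8}$$
Equality holds for a regular polygon centered at $y$. Write $c=c_6=b_2$.

Fix $m_0>0$ and let $\mathcal M=\{2^km_0:k\in\mathbb Z\}$. A *configuration* of period $L$ is a nonempty finite list of sites $y_i\in\mathbb R^2$ with weights $m_i\in\mathcal M$. Its *energy* is
$$\mathcal E=\int_{[0,L)^2}F(x)\,dx+\sum_im_i,\qquad F(x)=\min_{i,\ e\in L\mathbb Z^2}\big(\|x-y_i-e\|^2-\ln m_i\big).$$
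The cell $S_i=\{x:F(x)=\|x-y_i\|^2-\ln m_i\}$ is a possibly degenerate convex polygon contained in $y_i+[-L/2,L/2]^2$. Let $v_i$ be its area. If the sites are distinct modulo $L\mathbb Z^2$, the cells and their translates tile the plane, and $\sum_iv_i=L^2$.

A honeycomb with cell area $v$ and weight $m$ has energy $cv-\ln m+m/v$ per unit area. The best value for a honeycomb is therefore
$$e^*=\min_{m\in\mathcal M}\big(2\sqrt{cm}-\ln m\big).$$
We will show that every configuration satisfies
$$\mathcal E\ge L^2e^*.\tag{9}$$
The first lemma rules out very small cells.

**Lemma 5** *Every configuration of period $L>6$ can be replaced, without increasing its energy, by one of the same period whose sites are distinct modulo $L\mathbb Z^2$ and whose cells all have area greater than $0.09$.*

PROOF. Choose $0<m_*\le1/(4L^2)$ below all the given weights, and minimize $\mathcal E$ among configurations with all weights at least $m_*$. A minimizer exists. Indeed, the bound $\mathcal E\ge\sum_im_i-L^2\ln\max_im_i$ leaves only finitely many lists of weights at bounded energy, and $\mathcal E$ is continuous in the sites, which range over a torus. In a minimizer the sites are distinct and all $v_i>0$, since a redundant site could be deleted.

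STEP 1: Doubling $m_i$ lowers $F$ by $\ln2$ on $S_i$ and raises it nowhere. Halving $m_i$ raises $F$ by at most $\ln2$, and only on the translates of $S_i$. Minimality gives
$$m_i\ge v_i\ln2,\qquad\text{and}\qquad m_i\le2v_i\ln2\quad\text{if }m_i\ge2m_* .\tag{10}$$

STEP 2: Let $T=\max_i\max_{x\in S_i}\|x-y_i\|$, so that $T\le L$ and $F$ is $2T$-Lipschitz. We claim that $T<3$.

Suppose $T\ge3$. Since $v_i\le\pi T^2$, (10) shows that all weights are at most $4.4T^2$. Hence some $x_0$ has $F(x_0)\ge T^2-\ln(4.4T^2)$. The disc of radius $1/(2T)$ about $x_0$ has area $\alpha=\pi/(4T^2)$. Insert a site at $x_0$ with weight $m\in\mathcal M\cap(\alpha/2,\alpha]$, which exceeds $m_*$. Throughout the disc, $F$ falls by at least
$$T^2-\ln(4.4T^2)-1-\frac1{36}+\ln\frac{\pi}{8T^2}.$$
The insertion costs at most $\alpha$, so this quantity is at most one. Thus $T^2-2\ln T^2<4.5$. But $x-2\ln x>4.6$ for all $x\ge9$, a contradiction.

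STEP 3: For $x\in S_i$, let $x'$ be a nearest point of $\partial S_i$. It also lies in another cell $S_j+e$, and $\|y_j+e-y_i\|<6$ by Step 2. Since $L>6$, we have $j\ne i$. The difference of the two quadratic functions belonging to these cells is affine, vanishes at $x'$, and has gradient of norm less than 12. Deleting site $i$ therefore raises $F(x)$ by at most $12\operatorname{dist}(x,\partial S_i)$.

By the Brunn–Minkowski inequality, the points of $S_i$ at distance at least $s$ from its boundary have area at most $((\sqrt{v_i}-\sqrt\pi s)^+)^2$. Integration over $s$ gives
$$\int_{S_i}\operatorname{dist}(x,\partial S_i)\,dx\le\frac{v_i^{3/2}}{3\sqrt\pi}.$$
The deletion saves $m_i$, so minimality and (10) imply $v_i\ln2\le m_i\le4v_i^{3/2}/\sqrt\pi$. Hence $v_i\ge\pi(\ln2)^2/16>0.09$. □

The second lemma compares one cell with the best honeycomb. The correction for the number of sides must be the same for all weights.

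**Lemma 6** *Let $\kappa=0.0054$. For all $v\ge0.09$, $m\in\mathcal M$, and integers $n\ge3$,*
$$J:=c\,\big(c_nv^2-v\ln m+m-e^*v\big)\ge\kappa(6-n).$$

PROOF. Put $a=cv$, $z=\sqrt{cm}$, and $\tau_n=c/c_n$. Then $e^*=2\sigma+\ln c$, where $\sigma$ is the minimum of $z-\ln z$ over the allowed values of $z$.

These values form a geometric progression of ratio $\sqrt2$. One of them lies in $[z_0,\sqrt2z_0]$, where $z_0=(\ln\sqrt2)/(\sqrt2-1)$. The convex function $z-\ln z$ equals $1.014989\ldots$ at both endpoints, so $\sigma<1.015$. Thus $u=\ln z+\sigma$ satisfies
$$u\le z,\qquad u\le\bar u(z):=\ln z+1.015 .$$
In this notation,
$$J=a^2/\tau_n-2au+z^2\ge z^2-\tau_n(u^+)^2.\tag{11}$$
From (8), $\tau_3<0.834$, $\tau_4<0.963$, $\tau_5<0.991$, $\tau_6=1$, $\tau_7<1.0037$, and $\tau_8<1.0054$. Comparison with a disc gives $\tau_n\le2\pi c<1.008$ for all $n$. Consequently,
$$\tau_n\le1+0.0037(n-6)\quad(n\ge6),\qquad\tau_n\le1-0.009(6-n)\quad(n\le5).$$

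Suppose first that $n\ge6$. If $z\le1.2$, then (11) and $u\le z$ give
$$J\ge-1.44\cdot0.0037\,(n-6)\ge\kappa(6-n).$$
For $z\ge1.2$ we have $0<\bar u(z)\le z$. The function $z^2-\tau_n\bar u(z)^2$ then has derivative at least $2.4-2\tau_n>0$, and its value at $1.2$ is at least $1.44(1-\tau_n)$. The same bound follows.

Now suppose that $n\le5$. If $z\ge0.78$, then
$$J\ge0.78^2\cdot0.009\,(6-n)\ge\kappa(6-n).$$
For smaller $z$ we show that $J\ge3\kappa=0.0162$. By (11), $J\ge(z-\bar u^+)(z+\bar u^+)$. Since $z-\bar u(z)$ decreases on $(0,1]$, evaluation at the endpoints gives the following lower bounds.

| range of $z$ | $z-\bar u^+$ | $z+\bar u^+$ | $J$ |
|---|---|---|---|
| $[0.7,\,0.78]$ | $0.013$ | $1.35$ | $0.0175$ |
| $[0.5,\,0.7]$ | $0.04$ | $0.8$ | $0.032$ |
| $[0.13,\,0.5]$ | $0.13$ | $0.13$ | $0.0169$ |

Finally, if $z<0.13$, then $u<-1$. The equality in (11) gives $J\ge2a\ge0.18c>0.028$. □

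PROOF OF THEOREM 2. To prove (9), replace the period by a multiple exceeding 6 and apply Lemma 5. Let $n_i$ be the number of sides of $S_i$.

At a vertex of the tiling, either at least three corners have total angle $2\pi$, or the vertex lies inside a side and at least two corners have total angle $\pi$. The mean corner angle is thus at most $2\pi/3$. This gives $\sum_i(n_i-2)\pi\le\frac{2\pi}3\sum_in_i$, that is, $\sum_i(6-n_i)\ge0$. By (8) and Lemma 6,
$$c\,(\mathcal E-L^2e^*)\ge\kappa\sum_i(6-n_i)\ge0 .$$

Now let $\omega$ be a planar pattern. Dilate it by $L$ and give its sites the weights $m_02^{-\ell_i}$. The resulting configuration has
$$\mathcal E/L^2\le L^2D(\omega)+r(\omega)\ln2-\ln m_0+m_0K(\omega)/L^2.$$
Minimize over $L$, apply (9), and put $t=2\sqrt{m_0}/\ln2$. We obtain
$$r(\omega)+tP(\omega)\ge\min_{k\in\mathbb Z}\big(k+t\sqrt c\,2^{-k/2}\big)=\min_{r\in\mathbb R}\big(r+t\sqrt c\,\chi_{1/2}(r)\big).$$
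Since $m_0$ is arbitrary and $\chi_{1/2}$ is convex and strictly decreasing, $t$ can be chosen so that the last minimum is attained at $r(\omega)$. Hence $P(\omega)\ge\sqrt c\,\chi_{1/2}(r(\omega))$. Convexity gives $g_2\ge\sqrt c\,\chi_{1/2}$, and Lemma 1 gives the reverse inequality. □

**Remark** The size of the code alphabet matters. For codewords made of bytes, $\mathcal M$ has ratio 256, and then (9) is false.

To see this, take $z=\frac{16}{15}\ln16$ and $m=z^2/c$. Both $m$ and $m/256$ attain $e^*$. The optimal honeycomb of weight $m$ has cell area $z/c$ and squared circumradius $T^2=12z/5$. Insert a site of weight $m/256$ at a vertex. The graph of the decrease in $F$ is a pyramid of height $w=T^2-\ln256=21z/40$ over an equilateral triangle of inradius $w/(2T)$. Its volume is
$$\frac{\sqrt3\,w^3}{4T^2}>0.026z^2,\qquad\text{whereas}\qquad\frac m{256}<0.025z^2 .$$
Inserting such sites periodically lowers the energy per unit area below $e^*$. A large square portion of this arrangement violates (9).

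**Notes**

For (8), see Fejes Tóth (1972) or Bourne and Cristoferi (2021, Lemma 2.3). Combining it with a correction linear in the number of sides is the method of Gruber (1999). Bourne, Peletier, and Theil (2014) and Bourne and Cristoferi (2021) extended that method to the penalties $\sum_iv_i^\alpha$, for $\alpha=1/2$ and $\alpha\le0.583$ respectively. We follow their strategy of first excluding large holes and small cells from a minimizer. In their problems one cell size is optimal, while Lemma 6 must accommodate two. They remove a small cell by merging it with one neighbor, while Step 3 of Lemma 5 divides it among all its neighbors.

## 6 The cost of integer codelengths

It remains to solve the allocation problem (2). Let $Z=\log f(X)$. Let $Q$ be the right-continuous quantile function of $\{Z\}$ on $[0,1)$, extended to a nondecreasing function on $\mathbb R$ by $Q(u+1)=Q(u)+1$. For $0<\theta\le1$ define
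$$I_\theta(R)=\int_p^{p+1}2^{-\theta Q(u)}du,\qquad p=R+\mathbb E\lfloor Z\rfloor,$$
and
$$\Pi_\theta(R)=R-h+\theta^{-1}\log I_\theta(R).$$
The function $\Pi_\theta$ is continuous and has period one.

**Lemma 7** *We have*
$$\min\big\{\mathbb E[f(X)^{-\theta}\chi_\theta(r(X))]:\ r\in L^1(\mu),\ \mathbb Er(X)\le R\big\}=I_\theta(R).$$
*The minimum is attained by an integer-valued function $r_R$ which does not depend on $\theta$.*

PROOF. Since $\mu$ has no atoms, there is a function $V=V(X)$, uniformly distributed on $[0,1)$, with $\{Z\}=Q(V)$ a.s. Set
$$r_R(X)=\lceil p-V\rceil-\lfloor Z\rfloor,\qquad U_R=r_R(X)+Z=Q\big(V+\lceil p-V\rceil\big).$$
The argument of $Q$ is uniform on $[p,p+1)$. Hence $\mathbb Er_R(X)=R$, and the objective at $r_R$ equals $\mathbb E2^{-\theta U_R}=I_\theta(R)$.

At $r_R(X)$, the convex function $r\mapsto f(X)^{-\theta}\chi_\theta(r)$ has left and right slopes
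$$-(1-2^{-\theta})2^{-\theta(U_R-1)}\qquad\text{and}\qquad-(1-2^{-\theta})2^{-\theta U_R}.$$
Since $U_R-1\le Q(p)\le U_R$, the negative constant $-(1-2^{-\theta})2^{-\theta Q(p)}$ is a.s. a subgradient. Taking expectations in the subgradient inequality proves optimality. □

Combining Theorem 1 and Lemma 7 with Theorem 2, or with Lemma 1 for general $d$, gives the main result.

**Theorem 3** (HIGH-RATE FORMULA FOR PREFIX CODES) *If $d=1$ or $d=2$, then for every source satisfying (1),*
$$\delta_R^*(\mu)\sim b_d\,I_\gamma(R)^{1+2/d}=b_d\,2^{-2(R-h-\Pi_\gamma(R))/d}\qquad\text{as }R\to\infty .$$
*In every dimension, all limit points of $\delta_R^*(\mu)/I_\gamma(R)^{1+2/d}$ lie in $[a_d,b_d]$.*

Thus, for $d\le2$, $\Pi_\gamma(R)$ is the excess in bits of the best prefix-coded quantizer over an ideally entropy-coded uniform or hexagonal quantizer. Since $\mathbb EU_R=R-h$,
$$\Pi_\theta(R)=\theta^{-1}\log\mathbb E\,2^{-\theta(U_R-\mathbb EU_R)}.\tag{12}$$
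The variable $U_R$ lies in an interval of length one. Jensen's inequality and Hoeffding's lemma therefore give $0\le\Pi_\theta\le\theta(\ln2)/8$.

**Corollary 2** *Let $d=1$ or $d=2$.*

*(a) The limit of $2^{2R/d}\delta_R^*(\mu)$ exists if and only if $\{\log f(X)\}$ is uniformly distributed. In that case*
$$\Pi_\gamma\equiv\frac1\gamma\log\frac{\sinh(\gamma\ln\sqrt2)}{\gamma\ln\sqrt2},$$
*which is about $0.0192$ for $d=1$ and $0.0144$ for $d=2$.*

*(b) We have $\Pi_\gamma(R)=0$ if and only if $\{\log f(X)\}$ is a.s. constant and $R+\mathbb E\lfloor\log f(X)\rfloor$ is an integer.*

PROOF. The limit exists exactly when $I_\gamma$ is a constant multiple of $2^{-\gamma p}$. The derivative of $I_\gamma$ is $-(1-2^{-\gamma})2^{-\gamma Q(p)}$ almost everywhere. The condition therefore forces $Q(p)-p$ to be constant almost everywhere, which makes $Z$ uniform modulo one. Conversely, in the uniform case $Q(u)=u$, and integration gives the stated value.

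By (12), $\Pi_\gamma(R)=0$ exactly when $Q$ is constant on $(p,p+1)$. This is the condition in (b). □

The next consequence holds in every dimension.

**Corollary 3** *Suppose that $\{\log f(X)\}$ is not a.s. constant. Fix a lattice $\Lambda$, and let $q_s$ map each input to a nearest point of $s\Lambda$, using any prefix code of finite rate $R_s$. Then*
$$\liminf_{s\to0}\frac{D(\mu,q_s)}{\delta^*_{R_s}(\mu)}\ge2^{(2/d)\min_R(\Pi_1(R)-\Pi_\gamma(R))}>1 .$$

PROOF. We may assume that the Voronoi cell of $\Lambda$ has unit volume. Let $b$ be its second moment. Restricting fine copies of $\Lambda$ to the unit cube shows that $b\ge b_d$, and (4) gives $D(\mu,q_s)\sim bs^2$. If $\ell(x)$ is the codelength used at $x$, Kraft's inequality and Lemma 7 give
$$s^d\ge\int_{\{f>0\}}2^{-\ell(x)}dx=\mathbb E\big[f(X)^{-1}2^{-\ell(X)}\big]\ge I_1(R_s)=2^{-(R_s-h-\Pi_1(R_s))}.$$
In particular $R_s\to\infty$, and Theorem 3 yields the first inequality.

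Since $U_R\equiv Z$ modulo one, no $U_R$ is a.s. constant. By (12) and the strict monotonicity of power means, the continuous periodic function $\Pi_1-\Pi_\gamma$ is positive. □

**Remarks** (i) For the uniform distribution on $[0,1]$, Theorem 3 reads
$$\delta_R^*\sim\frac1{12}\,4^{-\lfloor R\rfloor}\big(1-(1-2^{-2/3})\{R\}\big)^3 .$$
The excess oscillates between zero and about $0.0576$ bit.

(ii) For a planar Gaussian with covariance $(2\pi)^{-1}I$, the variable $f(X)$ is uniform on $(0,1)$. Hence $Q(u)=\log(1+u)$ on $[0,1)$ and $p=R-2$. By scaling, for covariance $\sigma^2I$,
$$\delta_R^*\sim\frac{40\pi\sigma^2}{9\sqrt3}\,2^{-\lfloor R\rfloor}\Big(1-(\sqrt2-1)\sqrt{1+\{R\}}\Big)^2 .$$

(iii) For any Gaussian or Laplacian source, $Z$ is an affine function of a gamma variable. Its characteristic function has no zeros, so the condition of Corollary 2(a) fails. The density $1/(x\ln2)$ on $[1,2]$ satisfies it.

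(iv) The quantizers attaining the formula use codelength $r_R(x)$ near $x$, with intervals or hexagons of volume proportional to $(f(x)2^{r_R(x)})^{-d/(d+2)}$. The cell volume is thus a sawtooth function of $\log f(x)$, rather than the constant prescribed by entropy-constrained theory.

**Notes**

Lemma 7 is a continuous analogue of integer bit allocation; compare Farber and Zeger (2006). For a uniform source, the maximum of $\Pi_1$ is the constant $0.086\ldots$ in the redundancy bound of Gallager (1978). That fractional parts of log-probabilities can make the redundancy of lossless block codes oscillate was shown by Szpankowski (2000). There the probabilities are given, whereas here the cells adapt to the code.

## 7 High-rate Lagrangian performance

Define
$$\Delta_\lambda^*(\mu)=\inf_q\big(D(\mu,q)+\lambda r(\mu,q)\big)=\inf_{R\ge0}\big(\delta_R^*(\mu)+\lambda R\big).$$
Minimizing this Lagrangian finds only points on the convex hull $\hat\delta_R^*(\mu)$ of $\delta_R^*(\mu)$. One might therefore expect it to smooth out the oscillation. It does not.

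**Theorem 4** *For every $d$ and every source satisfying (1), $\hat\delta_R^*(\mu)/\delta_R^*(\mu)\to1$ as $R\to\infty$. Moreover, there is a continuous function $\Psi$ of period one such that*
$$\frac{\Delta_\lambda^*(\mu)}\lambda+\frac d2\log\lambda=\Psi\Big(\frac d2\log\lambda\Big)+o(1)\qquad\text{as }\lambda\to0 .$$
*For $d=1$ and $d=2$, $\Psi$ is constant if and only if $\{\log f(X)\}$ is uniformly distributed.*

PROOF. The function $\Gamma=G^{1+2/d}$ is convex, and $\Gamma(R+1)=2^{-2/d}\Gamma(R)$. Given $0<\epsilon<1$, choose $R_0$ such that
$$(1-\epsilon)\Gamma(R)\le\delta_R^*\le(1+\epsilon)\Gamma(R)\qquad\text{for }R\ge R_0 .$$
A supporting line of $(1-\epsilon)\Gamma$ at $R$ lies below $\delta^*$ on $[R_0,\infty)$. On $[0,R_0]$ its values are $O(R2^{-2R/d})$, which is eventually less than $\delta^*_{R_0}$. Hence $\hat\delta_R^*\ge(1-\epsilon)\Gamma(R)$ for large $R$, proving the first statement.

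Let $M(t)=\min_R(t\Gamma(R)+R)$ for $t>0$. This function is finite and concave, and $M(2^{2/d}t)=M(t)+1$. Thus $\Psi(u)=M(2^{-2u/d})+u$ is continuous and has period one.

The minimizers defining $M(t)$ tend to infinity with $t$. Also, $\delta^*_{R_0}/\lambda$ grows faster than $M(1/\lambda)$ as $\lambda\to0$. Therefore, for small $\lambda$,
$$M\big((1-\epsilon)/\lambda\big)\le\Delta_\lambda^*(\mu)/\lambda\le M\big((1+\epsilon)/\lambda\big).$$
Uniform continuity of $\Psi$ gives the expansion.

Finally, convexity gives $\Gamma(R)=\sup_{t>0}(M(t)-R)/t$. It follows that $\Psi$ is constant exactly when $\Gamma$ is a multiple of $2^{-2R/d}$, and Corollary 2 applies. □

**Notes**

The Lagrangian formulation is due to Chou, Lookabaugh, and Gray (1989). With entropy in place of expected length, the left side of the expansion in Theorem 4 always converges (Gray, Linder, and Li (2002)). For sources with finite second moment, Linder (2001, Theorems 10 and 11) shows that the Lagrangian test and training distortions of empirically optimal quantizers converge to $\Delta_\lambda^*(\mu)$. Theorem 4 describes that limit for small $\lambda$.

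For $d\ge3$ we have not determined $g_d$, and we have not shown that the periodic function in Corollary 1 can be nonconstant.

## References

[1] D. P. Bourne and R. Cristoferi. Asymptotic optimality of the triangular lattice for a class of optimal location problems. *Comm. Math. Phys.*, 387:1549–1602, 2021.

[2] D. P. Bourne, M. A. Peletier, and F. Theil. Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Comm. Math. Phys.*, 329:117–140, 2014.

[3] P. A. Chou, T. Lookabaugh, and R. M. Gray. Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech, Signal Processing*, 37:31–42, 1989.

[4] B. Farber and K. Zeger. Quantization of multiple sources using nonnegative integer bit allocation. *IEEE Trans. Inform. Theory*, 52:4945–4964, 2006.

[5] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, Berlin, 2nd edition, 1972.

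[6] R. G. Gallager. Variations on a theme by Huffman. *IEEE Trans. Inform. Theory*, 24:668–674, 1978.

[7] H. Gish and J. N. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inform. Theory*, 14:676–683, 1968.

[8] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, Berlin, 2000.

[9] R. M. Gray, T. Linder, and J. Li. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Trans. Inform. Theory*, 48:695–707, 2002.

[10] P. M. Gruber. A short analytic proof of Fejes Tóth's theorem on sums of moments. *Aequationes Math.*, 58:291–295, 1999.

[11] T. Koch and G. Vazquez-Vilar. A rigorous approach to high-resolution entropy-constrained vector quantization. *IEEE Trans. Inform. Theory*, 64:2609–2625, 2018.

[12] W. Kreitmeier and T. Linder. High-resolution scalar quantization with Rényi entropy constraint. *IEEE Trans. Inform. Theory*, 57:6837–6859, 2011.

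[13] T. Linder. Learning-theoretic methods in vector quantization. Lecture notes, Udine, 2001. In L. Györfi, editor, *Principles of Nonparametric Learning*. Springer, Wien, New York.

[14] W. Szpankowski. Asymptotic average redundancy of Huffman (and other) block codes. *IEEE Trans. Inform. Theory*, 46:2434–2443, 2000.

[15] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory*, 28:139–149, 1982.
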